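# The cost of bandwidth selection for local linear regression under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pre-asymptotic substitution method selects the bandwidth of a local linear smoother without estimating the design density. Fan and Huang [1999, Statist. Probab. Lett. 43, 309–316] found its rate of convergence when that density is smooth and bounded away from zero. This paper determines what any selector can achieve when the design is unrestricted. We consider normal errors of known variance $\sigma^2$, the usual compactly supported polynomial kernels, and the conditional mean squared error averaged over the design points. The minimax ratio of the risk at the selected bandwidth to the optimal risk has exact order $\log n$. More precisely, when the optimal risk is at most $r\sigma^2/n$ and the regression function has $s$ bounded derivatives, the minimax excess risk has order $\sigma^2(\log n+\sqrt{r\log n})/n$, for $r$ between a constant and $n^{1/(2s+3)}$. We also construct one infinitely differentiable design density, vanishing on some intervals, with the following property. For every selector there is an infinitely differentiable regression function at which, along a subsequence, the optimal risk is missed by more than a prescribed factor $o(\log n)$.

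*Keywords:* Bandwidth selection; Conditional risk; Local linear regression; Minimax lower bound; Oracle inequality

## 1. Introduction

Local linear regression estimates a curve by fitting a weighted least squares line around each point. Much of its appeal comes from the way it adapts to the design; see Fan (1992), Ruppert and Wand (1994) and the monograph by Fan and Gijbels (1996). Its accuracy is governed by the bandwidth $h$, which in practice has to be chosen from the data. It is therefore natural to ask for a selection rule that adapts to the design as well as the smoother does.

Bandwidth selection is well understood under regularity conditions. Härdle and Marron (1985) prove asymptotic optimality of cross-validation in kernel regression, and Ruppert et al. (1995) develop plug-in rules for local linear fitting. Fan and Gijbels (1995) propose to estimate the exact bias and variance given the design, so that the design density never has to be estimated. Fan and Huang (1999) show that this pre-asymptotic substitution method has relative rate $n^{-2/7}$ with a cubic pilot fit and $n^{-2/5}$ with a quintic one. Although the method makes no use of the design density, their theory requires it to be smooth and bounded away from zero. In density estimation, Hall and Marron (1991) and Fan and Marron (1992) give lower bounds for bandwidth selection. There, asymptotic optimality itself needs almost no assumptions: Stone (1984) proves it for cross-validation at every bounded density.

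Results that hold for every design come from the theory of linear smoothers. Mallows' (1973) criterion selects among finitely many of them with a remainder that is logarithmic in their number; see Arlot and Bach (2009), and Li (1987) for an earlier asymptotic version. For arbitrary collections of estimators such a logarithm is necessary (Tsybakov, 2003; Rigollet and Tsybakov, 2012). It disappears for ordered smoothers, such as smoothing splines and ridge regression (Kneip, 1994), which can be tuned at an additive cost of order $\sigma^2/n$ on any design (Bellec and Yang, 2020). Local linear smoothers also form a one-parameter family, but they are not ordered in general. To our knowledge it has not been settled which of the two behaviors they follow.

The aim of this paper is to settle that question, and so to find how much of the guarantee of Fan and Huang (1999) can survive without conditions on the design. We work with normal errors and standard compactly supported kernels. Theorem 1 shows that Mallows' criterion loses at most a factor $\log n$ on any design. Theorem 2, the main result, shows that no selector does better in the worst case, even for very smooth regression functions, and gives the exact order of the excess risk over a polynomial range of risk levels. The factor $\log n$ is lost by every curve estimator, whether or not it is a local linear one. Theorem 3 exhibits an unbounded loss under a single smooth design density, in the integrated criterion of Fan and Huang. Thus Stone's theorem has no counterpart for local linear regression, even up to a factor $o(\log n)$.

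Section 2 introduces the notation. The upper bound is given in Section 3 and the lower bounds in Section 4. All proofs are in Section 5.

## 2. Local linear fitting

Consider the model
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
Except in Theorem 3, the design $X_1,\dots,X_n$ is an arbitrary fixed list of points, with ties allowed. Given a kernel $K$ and a bandwidth $h$, the estimate $\hat m_h(x)$ is the intercept $\hat\beta_0$ in the problem
$$\min_{\beta_0,\beta_1}\ \sum_{i=1}^n\{Y_i-\beta_0-\beta_1(X_i-x)\}^2K\Big(\frac{X_i-x}{h}\Big). \tag{2.2}$$
If the solution is not unique, we take the one of least norm. This convention has no effect at a design point, where all solutions have the same intercept. The fitted values at the design points form the vector $S_h\boldsymbol Y$, for a matrix $S_h$ that depends only on the design.

As in Fan and Huang (1999), a bandwidth is judged by the conditional risk
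$$M(h)=E\Big\{\int(\hat m_h-m)^2\,d\nu\ \Big|\ X_1,\dots,X_n\Big\},\qquad M_{\rm OPT}=\inf_{h>0}M(h). \tag{2.3}$$
An arbitrary design may give no information on the support of a preassigned weight function. We therefore take $\nu$ to be the empirical distribution of the design. With $\boldsymbol m=(m(X_1),\dots,m(X_n))^{\rm T}$, this gives
$$nM(h)=\|(S_h-I)\boldsymbol m\|^2+\sigma^2\|S_h\|_F^2, \tag{2.4}$$
where $\|\cdot\|_F$ is the Frobenius norm. Theorem 3 also covers $d\nu=f(x)\,dx$, where $f$ is the design density, which is the weighting of Ruppert et al. (1995).

A selector $\hat h$ is any positive measurable function of the data. Since $M$ may have several minima, we assess $\hat h$ through $M(\hat h)$ rather than through its distance from a minimizer. In the regular setting of Fan and Huang, their rates imply that $M(\hat h)/M_{\rm OPT}\to1$ in probability.

## 3. A risk bound for every design

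We use the following conditions.

(C1) The errors $\varepsilon_i$ are independent standard normal variables, independent of the design.

(C2) The kernel is bounded, nonnegative and symmetric, and vanishes outside $[-1,1]$. For some $c_0>0$ and some integer $\gamma\ge0$, $K(u)\ge c_0(1-|u|)^\gamma$ when $|u|<1$.

(C3) On $(-1,1)$, $K(u)$ is a polynomial in $|u|$.

(C4) An estimator $\hat\sigma^2>0$ is available with $E(\hat\sigma^2-\sigma^2)^2\le C_0\sigma^4/n$.

The uniform, triangular, Epanechnikov, biweight, triweight and tricube kernels satisfy (C2) and (C3). Condition (C4) is trivial when $\sigma$ is known. If $m$ is Lipschitz, the difference estimator of Rice (1984) satisfies it for all designs in $[0,1]$.

Mallows' criterion is
$$\hat M(h)=n^{-1}\|\boldsymbol Y-S_h\boldsymbol Y\|^2+2n^{-1}\hat\sigma^2\operatorname{tr}S_h .$$
Like pre-asymptotic substitution, it estimates the exact expression (2.4), here up to a constant, with no reference to a design density. Let $\hat h_{\rm M}$ be any selector with $\hat M(\hat h_{\rm M})\le\inf_{h>0}\hat M(h)+\hat\sigma^2/n$.

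**Theorem 1.** *Under Conditions (C1)–(C4), there is a constant $C$, depending only on $K$ and $C_0$, such that for every $n\ge2$, every design and every $m$,*
$$E\,M(\hat h_{\rm M})\le M_{\rm OPT}+C\Big\{\frac{\sigma^2\log n}{n}+\Big(M_{\rm OPT}\,\frac{\sigma^2\log n}{n}\Big)^{1/2}\Big\}. \tag{3.1}$$
*The same bound holds for $E\int(\hat m_{\hat h_{\rm M}}-m)^2d\nu$.*

Since $S_h$ reproduces constants, $M_{\rm OPT}\ge\sigma^2/n$. Hence the right side of (3.1) is at most a constant times $M_{\rm OPT}\log n$. The proof follows the usual argument for finite families, as in Arlot and Bach (2009). The additional work is to bound the operator norm of $S_h$ on all designs and to handle the continuum of bandwidths.

## 4. Lower bounds for bandwidth selectors

We now show that both remainder terms in (3.1) are needed. The idea is to choose a design on which the bandwidth controls the position of a spike in the fitted curve.

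Place many light clusters of points near $0$ and a heavy cluster at $-1/2$. Place another heavy cluster $B_0$ at $1$, and a still heavier one, $B_1$, just to its right. Let $m$ be positive on $B_0$ and zero on the others, and take $h$ slightly above $1$. The clusters $B_0$ and $B_1$ are fitted almost without bias, because a line can pass through both.

At a light cluster, the fitted line is determined by the cluster at $-1/2$ and by the heaviest other mass in the window. The fit is therefore near zero unless the window contains $B_0$ but not $B_1$. This happens at just one light cluster, and changing $h$ moves it. If $m$ has a small bump at one of the light clusters, the optimal bandwidth puts the spike on the bump. A selector has to find the bump first.

Let $\mathcal C_s$ denote the infinitely differentiable functions whose derivatives of orders $0,\dots,s$ are bounded by $1$. In the rest of this section $\sigma>0$ is fixed and known.

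**Theorem 2.** *Assume (C1) and (C2), and fix an integer $s\ge0$. There are positive constants $c$, $\alpha$ and $r_0$ such that the following holds for all large $n$ and all $r\in[r_0,n^{1/(2s+3)}]$. There exist a design in $[0,1]$ and a finite set $\mathcal M\subset\mathcal C_s$ such that $M_{\rm OPT}\le r\sigma^2/n$ for all $m\in\mathcal M$, and*

1. *for every selector $\hat h$, some $m\in\mathcal M$ satisfies*
$$P\Big\{M(\hat h)-M_{\rm OPT}\ge \frac{c\sigma^2}{n}\big(\log n+\sqrt{r\log n}\big)\Big\}\ge1-2n^{-\alpha/4}; \tag{4.1}$$
2. *if $r=r_0$, then for every estimator $\tilde m$, some $m\in\mathcal M$ satisfies*
$$P\Big\{\int(\tilde m-m)^2d\nu\ge\frac{c\sigma^2\log n}{n}\Big\}\ge1-n^{-\alpha/4}; \tag{4.2}$$
3. *if $r\ge\log n$, then $M_{\rm OPT}\ge r\sigma^2/(2n)$ for all $m\in\mathcal M$.*

Part 2 rules out an analogue for local linear smoothers of the bounds of Kneip (1994) and Bellec and Yang (2020), even if fits with different bandwidths may be combined. Together with Theorem 1 we obtain the exact orders.

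**Corollary.** *Assume (C1)–(C3) and fix $s$. Let infima run over all selectors, and suprema over all designs in $[0,1]$ and all $m\in\mathcal C_s$. Then*
$$\inf\ \sup\ \frac{EM(\hat h)}{M_{\rm OPT}}\asymp\log n, \tag{4.3}$$
*and, uniformly in $r_0\le r\le n^{1/(2s+3)}$,*
$$\inf\ \sup_{M_{\rm OPT}\le r\sigma^2/n}\{EM(\hat h)-M_{\rm OPT}\}\asymp\frac{\sigma^2}{n}\big(\log n+\sqrt{r\log n}\big). \tag{4.4}$$
*If $0<r_n\le n^{1/(2s+3)}/2$, the left side of (4.3), restricted to $M_{\rm OPT}\ge r_n\sigma^2/n$, tends to $1$ if and only if $r_n/\log n\to\infty$.*

The case $s=1$, $r=n^{1/5}$ corresponds to the familiar risk level $n^{-4/5}$. There the minimax excess risk, relative to that level, has order $n^{-1/10}(\log n)^{1/2}$.

The design in Theorem 2 has ties and changes with $n$. Neither feature is needed for an unbounded ratio.

**Theorem 3.** *Assume (C1) and (C2), and let $0<a_n=o(\log n)$. There exist an infinitely differentiable density $f$ supported in $[0,1]$, a set $\mathcal M$ of infinitely differentiable functions whose derivatives of each order are uniformly bounded, and integers $n_1<n_2<\cdots$, with the following property. Let the $X_i$ be independent with density $f$, and let $\nu$ be either the empirical distribution or $f(x)\,dx$. For every selector $\hat h$ and every estimator $\tilde m$, some $m\in\mathcal M$ satisfies*
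$$P\{M(\hat h)>a_nM_{\rm OPT}\}\to1,\qquad P\Big\{\int(\tilde m-m)^2d\nu>a_nM_{\rm OPT}\Big\}\to1$$
*as $n\to\infty$ along $n_1,n_2,\dots$.*

The selector may know $f$. There is no conflict with Fan and Huang (1999): our $f$ vanishes between clusters, $m$ is constant on each cluster, and the bandwidth is not confined to a polynomially shrinking range. Some such degeneracy is unavoidable, since for the empirical $\nu$ Theorem 1 allows a diverging ratio only when $M_{\rm OPT}=o(n^{-1}\log n)$. The constants in our lower bounds are small and have not been optimized. We do not treat kernels of unbounded support.

## 5. Proofs

By scaling we take $\sigma=1$. The letters $C$ and $c$ denote positive constants depending only on $K$, and on $s$ or $C_0$ where these occur. A *line* is a polynomial of degree at most one. For fixed $x$ and $h$, write $K_i=K\{(X_i-x)/h\}$ and let $\hat\ell$ be the line fitted to a response vector $y$. Since the fit is a weighted projection,
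$$\sum_iK_i\hat\ell(X_i)^2\le\sum_iK_iy_i^2. \tag{5.1}$$

Let $J$ be an interval containing two distinct design points. Choose lines $\phi_1,\phi_2$ that are orthonormal with respect to the design points in $J$, and put $\lambda_J=\phi_1^2+\phi_2^2$. If the design points in $J$ all coincide, use only the constant $\phi_1$ and consider only $x$ equal to that point. In both cases $\sum_{X_i\in J}\lambda_J(X_i)\le2$. Put $\Lambda=\sup K/\inf_{|u|\le1/2}K(u)$.

**Lemma 1.** *If $J$ has length at most $h/2$ and $x\in J$, then $\operatorname{var}\hat m_h(x)\le\Lambda\lambda_J(x)$. For every design and every $h$, $\|S_h\|_{\rm op}^2\le10\Lambda$.*

**Proof.** By the Cauchy–Schwarz inequality and (5.1),
$$\hat\ell(x)^2\le\lambda_J(x)\sum_{X_i\in J}\hat\ell(X_i)^2\le\Lambda\lambda_J(x)\sum_{|X_i-x|\le h}y_i^2 .$$
Thus the linear functional $y\mapsto\hat\ell(x)$ has squared norm at most $\Lambda\lambda_J(x)$, which is the first claim. For the second, partition the real line into half-open cells of length $h/2$ and sum the display over the design points $x$. Each $y_i^2$ is counted for at most five cells, each time with coefficient at most $2\Lambda$. □

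**Proof of Theorem 1.** Put $b_h=(S_h-I)\boldsymbol m$, $R(h)=nM(h)\ge1$ and $L(h)=\|S_h\boldsymbol Y-\boldsymbol m\|^2$. Write $D(v,U)=2v^{\rm T}\varepsilon+\varepsilon^{\rm T}U\varepsilon-\operatorname{tr}U$. Expanding the squares gives
$$n\hat M(h)-\|\varepsilon\|^2-R(h)=D\big((S_h-I)^{\rm T}b_h,\ S_h^{\rm T}S_h-S_h-S_h^{\rm T}\big)+2(\hat\sigma^2-1)\operatorname{tr}S_h,$$
$$L(h)-R(h)=D\big(S_h^{\rm T}b_h,\ S_h^{\rm T}S_h\big).$$
Let $(v_h,U_h)$ be either pair of arguments. By Lemma 1,
$$\|v_h\|+\|U_h\|_F\le C\sqrt{R(h)},\qquad\|U_h\|_{\rm op}\le C .$$
In particular, the $n+n^2$ coordinates of $v_h/\sqrt{R(h)}$ and $U_h$ lie in $[-C,C]$.

We first discretize $h$. The distances $|X_i-X_j|$ cut $(0,\infty)$ into at most $n^2$ open intervals. On each of them, by (C3), the entries in a row of $S_h$ are rational functions of $h$, of bounded degree and with a common denominator that does not vanish. Hence $R(h)$ and the entries of $v_h$ and $U_h$ are continuous rational functions of degree at most $Cn$.

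For any level $t$, each equation $(U_h)_{ij}=t$ or $(v_h)_i^2=t^2R(h)$ either holds identically on the interval or has at most $Cn$ roots there. In the first case the corresponding coordinate is constant. Cut at all isolated roots, for all $t\in n^{-2}\mathbb Z\cap[-C,C]$, and treat cut points as singletons. This partitions $(0,\infty)$ into at most $Cn^7$ sets, on each of which every coordinate varies by at most $n^{-2}$. Choose one representative from each set.

For fixed $v$, $U$ and $t>0$, each of the bounds
$$|v^{\rm T}\varepsilon|\le\|v\|\sqrt{2t},\qquad|\varepsilon^{\rm T}U\varepsilon-\operatorname{tr}U|\le C(\|U\|_F\sqrt t+\|U\|_{\rm op}t)$$
fails with probability at most $2e^{-t}$. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Let $\Xi_0$ be the least $t\ge0$ for which both bounds hold at all representatives, for both pairs. Then $P(\Xi_0>t)\le Cn^7e^{-t}$. By (C4), the variable
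$$\Xi=1+\Xi_0+\|\varepsilon\|^2/n+n(\hat\sigma^2-1)^2+\hat\sigma^2$$
therefore satisfies $E\Xi\le C\log n$.

Replacing $h$ by its representative changes $v_h^{\rm T}\varepsilon/\sqrt{R(h)}$ by at most $n^{-3/2}\|\varepsilon\|$. It changes $\varepsilon^{\rm T}U_h\varepsilon$ by at most $\|\varepsilon\|^2/n$, and each of $\operatorname{tr}U_h$ and $\|U_h\|_F$ by at most $1/n$. Also $|\operatorname{tr}S_h|\le\sqrt{nR(h)}$. Consequently, for all $h$ at once,
$$|n\hat M(h)-\|\varepsilon\|^2-R(h)|+|L(h)-R(h)|\le C\{\sqrt{R(h)\Xi}+\Xi\}.$$
The definition of $\hat h_{\rm M}$ now gives, for every $h$,
$$R(\hat h_{\rm M})\le R(h)+C\{\sqrt{R(h)\Xi}+\sqrt{R(\hat h_{\rm M})\Xi}+\Xi\}.$$
Solving this quadratic inequality shows that $\sqrt{R(\hat h_{\rm M})}$, and hence $\sqrt{L(\hat h_{\rm M})}$, is at most $\sqrt{nM_{\rm OPT}}+C\sqrt\Xi$. Square and take expectations. □

The lower bounds use three more lemmas. The first says that two heavy groups of points hold the fitted line in place.

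**Lemma 2.** *Suppose that two sets of design points each have total weight $\sum K_i\ge W>0$ and are at distance at least $d>0$ from each other. Then, for every line $\ell$,*
$$|\hat\ell(x)-\ell(x)|\le\frac{8h^2}{Wd^2}\,\mathcal E,\qquad\text{where }\ \mathcal E=\sum_iK_i|y_i-\ell(X_i)| .$$

**Proof.** Put $g=\hat\ell-\ell$ and $G=\max_{|t-x|\le h}|g(t)|$. The normal equations give
$$\sum K_ig(X_i)^2=\sum K_ig(X_i)\{y_i-\ell(X_i)\}\le G\mathcal E .$$
Hence there are points $t_1,t_2$ of positive weight, one in each set, with $W\{g(t_1)^2+g(t_2)^2\}\le G\mathcal E$. Linear interpolation gives $G\le(2h/d)\{|g(t_1)|+|g(t_2)|\}$. Therefore $G^2\le8h^2G\mathcal E/(Wd^2)$. □

We now define the *basic block*. Let $N$ be a large integer and $k>0$. Put
$$\tau^2=\frac{\log N}{8},\qquad\delta=N^{-2},\qquad\kappa=\inf_{|u|\le1-\delta/2}K(u).$$
Given $\rho\ge\tau$, put $T=\lceil\rho\rceil N^{15}\lceil1/\kappa\rceil$. By (C2),
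$$T\ge\rho N^{15},\qquad T\kappa\ge\rho N^{15},\qquad T\le C\rho N^{2\gamma+15}. \tag{5.2}$$
If $h\le2$, a point within distance $h-\delta$ of $x$ has weight at least $\kappa$.

The block consists of the clusters listed below. Each is an interval of length $T^{-3}$, containing between half and twice its nominal number of design points.

| Cluster | Center | Nominal size | Value of $m_0$ |
|---|---|---|---|
| $A_0$ | $-5/4$ | $kT^3$ | $0$ |
| $A_1$ | $-1/2$ | $kT^3$ | $0$ |
| $G_i$, $0\le i\le N+1$ | $-4i\delta$ | $k$ | $0$ |
| $B_0$ | $1$ | $kT^2$ | $3\rho k^{-1/2}$ |
| $B_1$ | $1+5\delta$ | $kT^3$ | $0$ |

For $1\le j\le N$, let $m_j$ equal $\tau k^{-1/2}$ on $G_j$ and equal $m_0$ on all other clusters. Put $h_j=1+(4j+3)\delta$. We assume that no other design point lies within distance $2$ of the block.

**Lemma 3.** *Let $m=m_j$ and $1\le h\le9/8$. On $A_0\cup A_1\cup B_0\cup B_1$, the bias of $\hat m_h$ is at most $C\rho k^{-1/2}N^7T^{-2}$ in absolute value. At a point $x\in G_i$, the mean $E\hat m_h(x)$ is within $C\tau k^{-1/2}/N$ of*

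(i) *$0$, if all design points of $B_0$ are farther than $h$ from $x$;*

(ii) *$\rho k^{-1/2}(1+2x)$, if all those of $B_0$ are within $h-\delta$ of $x$ and all those of $B_1$ are farther than $h$;*

(iii) *$0$, if all those of $B_1$ are within $h-\delta$ of $x$.*

**Proof.** We apply Lemma 2 with $y=\boldsymbol m$. Note that $K\ge c$ on $[-4/5,4/5]$.

A window centered in $A_0$ meets only $A_0$ and $A_1$, so the bias there is zero.

A window centered in $A_1$ misses $B_0$ and $B_1$. Use the sets $A_0,A_1$ and $\ell=0$. Then $W\ge ckT^3$, $d\ge1/2$ and $\mathcal E\le C\tau k^{1/2}$. The bias is at most $C\tau k^{-1/2}T^{-3}$.

A window centered in $B_0\cup B_1$ misses $A_0$ and $A_1$. Use the sets $B_0,B_1$ and the line $\ell$ through $(1,3\rho k^{-1/2})$ and $(1+5\delta,0)$. Then $|m-\ell|$ is at most $\rho k^{-1/2}N^2T^{-3}$ on $B_0\cup B_1$, and at most $C\rho k^{-1/2}N^2$ on the $G_i$. Hence $\mathcal E\le C\rho k^{1/2}N^3$. Since $W\ge ckT^2$ and $d\ge4N^{-2}$, the stated bound follows.

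A window centered in $G_i$ misses $A_0$, and gives weight at least $c$ to all points of $A_1$ and of $\bigcup_lG_l$. We make the following choices, each with $d\ge1/4$.

| Case | Sets | $\ell(t)$ | $W$ at least | $\mathcal E$ at most |
|---|---|---|---|---|
| (i) | $A_1,\ \bigcup_lG_l$ | $0$ | $ckN$ | $C\tau k^{1/2}$ |
| (ii) | $A_1,\ B_0$ | $\rho k^{-1/2}(1+2t)$ | $ckT^2\kappa$ | $C\rho k^{1/2}N$ |
| (iii) | $A_1,\ B_1$ | $0$ | $ckT^3\kappa$ | $C\rho k^{1/2}T^2$ |

In case (ii), $\ell$ agrees with $m$ at the centers of $A_1$ and $B_0$, so these clusters contribute at most $C\rho k^{1/2}$ to $\mathcal E$. By (5.2), $\mathcal E/W\le C\tau k^{-1/2}/N$ in each row. □

We record the consequences for $m=m_j$ and $h=h_j$. Case (i) holds on $G_i$ for $i>j$, case (ii) for $i=j$, and case (iii) for $i<j$. The sum of squared biases over the design points outside $G_j$ is thus at most
$$C\rho^2N^{14}/T+C\tau^2/N\le C(\rho+\tau^2)/N. \tag{5.3}$$
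The block is covered by five intervals of length at most $h_j/2$, namely $A_0,A_1,B_0,B_1$ and the convex hull of the $G_i$. By Lemma 1, the variances at its design points sum to at most $10\Lambda$.

If $\rho=\tau$, the bias on $G_j$ is also at most $C\tau k^{-1/2}/N$, because $|x|\le C/N$ there. Hence
$$\text{if }\rho=\tau,\text{ the block contributes at most } C\text{ to } nM(h_j)\text{ under } m_j. \tag{5.4}$$

The next lemma is a standard second moment bound for multiple testing. Let $P_j$ and $M_j$ denote probability and risk under $m_j$, given the design.

**Lemma 4.** *Suppose that $\sum_i\{m_j(X_i)-m_0(X_i)\}^2\le2\tau^2$ for $1\le j\le N$.*

(a) *If no outcome belongs to more than $p$ of the events $E_1,\dots,E_N$, then $N^{-1}\sum_jP_j(E_j)\le p^{1/2}N^{-1/4}$.*

(b) *If also $n\int(m_j-m_l)^2d\nu\ge\tau^2$ for all distinct $j,l\ge1$, then every estimator $\tilde m$ and every selector $\hat h$ satisfy*
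$$\frac1N\sum_jP_j\Big\{n\!\int(\tilde m-m_j)^2d\nu<\frac{\tau^2}4\Big\}\le N^{-1/4},\qquad\frac1N\sum_jP_j\Big\{nM_j(\hat h)\le\frac{\tau^2}8\Big\}\le2N^{-1/4}.$$

**Proof.** We prove (a) in the larger experiment that contains an independent copy $\boldsymbol Y'$ of $\boldsymbol Y$ on the same design. There the likelihood ratio $dP_j/dP_0$ has second moment at most $e^{4\tau^2}=N^{1/2}$ under $P_0$. Thus $P_j(E_j)\le N^{1/4}P_0(E_j)^{1/2}$. Averaging over $j$ and using $\sum_jP_0(E_j)\le p$ gives (a).

The events in the first inequality of (b) are disjoint, so (a) applies. For the second, let $\tilde m$ be the local linear estimate computed from $\boldsymbol Y'$ with the bandwidth $\hat h(\boldsymbol Y)$. Its expected loss given $\boldsymbol Y$ is $M_j(\hat h)$. When $nM_j(\hat h)\le\tau^2/8$, Markov's inequality gives conditional probability at least $1/2$ to the event in the first inequality. □

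**Proof of Theorem 2.** Put
$$\alpha=\frac1{(4s+6)(4s+6\gamma+46)},\qquad N=\lceil n^\alpha\rceil,\qquad\rho^2=\max(\tau^2,r/8),\qquad k=\Big\lfloor\frac n{6T^3}\Big\rfloor .$$
Since $\rho^2\le n^{1/(2s+3)}$, (5.2) gives, uniformly in $r$,
$$(\rho^2N^2)^{2s}\rho^2T^3/n\le C\rho^{4s+5}N^{4s+6\gamma+45}/n\to0. \tag{5.5}$$
In particular $k\ge\rho^2$ for large $n$.

The design will consist of at most $C\rho^2$ blocks of diameter less than $3$, with centers $10$ apart. Bandwidths $h\le9/8$ therefore treat the blocks separately. All points of a cluster are placed at its center. The blocks described below use at most $6kT^3$ points. Any remaining points form one more block at a single location, where $m=0$; it contributes at most $1$ to $nM(h)$ for $h\le9/8$.

An affine map carries the design into $[0,1]$ and merely rescales the bandwidths. Distinct design points are then at least $c/(\rho^2N^2)$ apart. All prescribed values of $m_j$ will be at most $4\rho k^{-1/2}$. Interpolating them by smooth bumps with disjoint supports gives functions whose first $s$ derivatives, and the functions themselves, are bounded by $C(\rho^2N^2)^s\rho k^{-1/2}$. This tends to zero by (5.5), so $\mathcal M=\{m_1,\dots,m_N\}\subset\mathcal C_s$ for large $n$. We work on the original scale from now on.

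*Case 1: $r<\log N$.* Here $\rho=\tau$. Use one basic block with exactly the nominal sizes. By (5.4), $nM_{\rm OPT}\le r_0$ for every $m_j$, where $r_0$ depends only on $K$. Lemma 4(b) applies, and $\tau^2\asymp\log n$. This proves (4.2). It also proves (4.1), since in this case $\tau^2/8-r_0\ge c(\log n+\sqrt{r\log n})$.

*Case 2: $r\ge\log N$.* Here $\rho^2=r/8$. Use a basic block in which $G_i$ has
$$k_i=\lceil k(1-8i\delta)^{-2}\rceil\in[k,2k]$$
points and the other clusters have their nominal sizes. Put $\rho_i=(k_i/k)^{1/2}\rho(1-8i\delta)$ and $\tau_i=(k_i/k)^{1/2}\tau$. Since $k\ge\rho^2$,
$$\rho^2\le\rho_i^2\le\rho^2+1,\qquad\tau^2\le\tau_i^2\le2\tau^2. \tag{5.6}$$
We add two kinds of blocks, which penalize small and large bandwidths.

A *lower guard* has $k$ points at its center and $kT$ points at distance $1+\delta$ on each side, with $m=0$ on all of them. We use $q=\lceil3\rho^2\rceil$ such blocks. For $h<1+\delta$ the three clusters are isolated, and the guard contributes $3$ to $nM(h)$. For $h\le9/8$, a window centered at an outer cluster contains at most two distinct design points. The fit there is the cluster mean, so the two outer clusters contribute exactly $2$.

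At $h=h_j$, the fit at the center of a lower guard is a kernel-weighted mean, by symmetry. The outer points have a weight $\kappa'\ge\kappa$. The center therefore contributes at most
$$\frac{K(0)^2+2T\kappa'^2}{(2T\kappa')^2}\le\frac C\rho .$$
Hence the lower guards contribute at most $2q+C\rho$ in total to $nM(h_j)$.

The single *upper guard* has $k$ points at its center $z$, where $m=4\rho k^{-1/2}$. It also has $kT^3$ points at each of $z\pm d$, where $m=0$ and $d=1+(4N+8)\delta$. At $h=h_j$ its clusters are isolated, and it contributes $3$. For any $h\ge d+\delta$, however large, the outer points have weight at least $\kappa$ in the fit at $z$. Apply (5.1) with $y=\boldsymbol m$, noting that $\|\boldsymbol m\|^2\le C\rho^2T^2$:
$$2kT^3\kappa\,\hat\ell(z)^2\le kT^3\kappa\{\hat\ell(z-d)^2+\hat\ell(z+d)^2\}\le C\rho^2T^2 .$$
By (5.2), $|\hat\ell(z)|\le C\rho k^{-1/2}N^{-7}$. The squared biases at $z$ then sum to at least $15\rho^2$.

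We can now compare bandwidths under $m_j$. By Lemma 3(ii), the squared biases on $G_j$ at $h_j$ sum to $(\rho_j-\tau_j+e)^2$, where $|e|\le C\tau/N$. With (5.3), (5.6) and the bounds above, we obtain
$$nM_j(h_j)\le2q+\rho^2+\tau_j^2-2\rho\tau+C\rho\le8\rho^2=r \tag{5.7}$$
for large $n$. Put $H_j=[1+4j\delta,\ 1+(4j+6)\delta)$. We claim that
$$nM_j(h)\ge2q+\rho^2+\tau_j^2-C\rho\qquad\text{for all }h\notin H_j. \tag{5.8}$$

If $h<1+\delta$, the lower guards give $3q\ge2q+3\rho^2$, which suffices. If $h\ge1+(4N+9)\delta$, the upper guard gives $15\rho^2$, which also suffices.

Otherwise there is an $i\in\{0,\dots,N+1\}$ with $1+(4i+1)\delta\le h<1+(4i+5)\delta$, and $i\ne j$ because $h\notin H_j$. Case (ii) of Lemma 3 holds on $G_i$, which contributes at least $\rho^2-C\rho$. Case (i) or (iii) holds on $G_j$, which contributes at least $\tau_j^2-C$. The lower guards contribute at least $2q$. This proves (5.8).

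Since $\tau\to\infty$, (5.7) and (5.8) show that every $h\notin H_j$ satisfies
$$n\{M_j(h)-M_{\rm OPT}\}\ge\rho\tau\ge c(\log n+\sqrt{r\log n}).$$
No bandwidth lies in more than two of the sets $H_j$. Lemma 4(a) therefore gives a $j$ with $P_j(\hat h\in H_j)\le\sqrt2N^{-1/4}$, and (4.1) follows.

Finally, $nM_j(h)\ge2q\ge3r/4$ for all $h$. This follows from (5.8) outside $H_j$, and from the lower guards inside it. Since $r\ge\log n$ falls under Case 2, part 3 is proved. □

**Proof of the Corollary.** The upper bounds follow from Theorem 1 with $\hat\sigma=\sigma$. The lower bound in (4.4) is (4.1), and that in (4.3) is its case $r=r_0$.

If $r_n/\log n\to\infty$, Theorem 1 shows that the restricted ratio tends to $1$. If $r_n=O(\log n)$ along a subsequence, apply parts 1 and 3 of Theorem 2 with $r=2\max(r_n,\log n)$. The ratio then stays bounded away from $1$ on that subsequence. □

**Proof of Theorem 3.** We build $f$ in stages. Fix an infinitely differentiable density $\psi$ that is positive on $(-1/2,1/2)$ and zero elsewhere. On every cluster, $f$ will be a multiple of $\psi$ rescaled to that cluster. Stage $0$ is the single cluster $[1/2,1]$, on which $m=0$. It receives the probability left over by the other stages. Put $n_0=1$.

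Suppose that the stages before $l$ have been defined. Choose $b_l\le2^{-l-5}$ so that $2b_l$ is smaller than every gap between earlier clusters. Cut the earlier clusters into intervals of length at most $b_l/2$. Call these *pieces*, and let $q_l$ be their number. These choices do not depend on the sample size $n$, which we select next.

Put
$$N=\lceil n^{\epsilon_l}\rceil,\qquad\epsilon_l=\{4(3l+6)(2\gamma+16)\}^{-1},\qquad k=n^{1/2},\qquad\rho=\tau .$$
Then $T\le CN^{2\gamma+16}$. Stage $l$ is the image of the basic block under $t\mapsto3\cdot2^{-l-2}+b_lt$. It lies in $(2^{-l-1},2^{-l})$, at distance at least $6b_l$ from both ends. Give each cluster a probability equal to its nominal size divided by $n$. Extend each $m_j$ to a smooth function $m_{l,j}$, using two plateau bumps of width $b_l\delta$ around $B_0$ and $G_j$.

The derivatives up to order $l$ of the new part of $f$ are $O(n^{-1/2}T^{3l+6})$, and those of $m_{l,j}$ are $O(n^{-1/4}\tau N^{2l})$. The probability of stage $l$ is $O(n^{-1/2}T^3)$. All three tend to zero as $n\to\infty$.

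Consider the event that, for every piece or new cluster $Z$ and every line $g$,
$$\frac n2\int_Zg^2f\le\sum_{X_i\in Z}g(X_i)^2\le2n\int_Zg^2f. \tag{5.9}$$
For each $Z$, apply Chebyshev's inequality to the entries of the $2\times2$ empirical Gram matrix, in a basis orthonormal for $f$ on $Z$. The new clusters all have the shape $\psi$ and expected size at least $k$. The pieces are fixed and finite in number. Hence (5.9) fails with probability $O(N/k+1/n)\to0$, uniformly over the probability in $[2/3,1]$ that stage $0$ eventually receives.

We may therefore choose $n=n_l>n_{l-1}$ so large that

- the two derivative bounds, $N^{-1/4}$, and the probability that (5.9) fails are all at most $2^{-l}$;
- stage $l$ has probability at most $4^{-l}/n_{l-1}$;
- $\tau^2/8>C_*(1+q_l)a_n$, where $C_*$ is the constant in (5.10) below, which depends only on $K$.

The last requirement can be met because $\tau^2\ge\epsilon_l(\log n)/8$ and $a_n=o(\log n)$. The resulting $f$ is an infinitely differentiable density. Let $\mathcal M$ consist of the functions $m=\sum_lm_{l,j_l}$, for all choices of the indices $j_l$. These series converge with all their derivatives, uniformly in the indices.

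Fix $l$ and take $n=n_l$. The later stages have total probability at most $4^{-l}/n$. Thus, with probability at least $1-2^{1-l}$, (5.9) holds and the later stages contain no observation. Condition on such a design, and take $h=b_lh_{j_l}$. We claim that, for either choice of $\nu$,
$$nM_{\rm OPT}\le nM(h)\le C_*(1+q_l). \tag{5.10}$$

On an earlier cluster the window meets no other cluster and $m$ is constant, so the bias is zero. On stage $l$, (5.9) with $g=1$ shows that the cluster sizes are within a factor $2$ of nominal. Lemma 3 bounds the bias at every point of these clusters. As in (5.4), the squared bias contributes at most $C$ to $nM(h)$, for either $\nu$.

For the variance, apply Lemma 1 to the $q_l$ pieces and to the five intervals covering stage $l$. For each such interval $J$, (5.9) gives
$$n\int_J\lambda_Jf\le2\sum_{X_i\in J}\lambda_J(X_i)\le4 .$$
The variance therefore contributes at most $4\Lambda(q_l+5)$. On the later stages the windows are empty and $\hat m_h=0$. Since $|m|\le1$, they contribute at most $1$. This proves (5.10).

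Now let the indices $j_1,j_2,\dots$ be independent and uniformly distributed on their ranges. Given the design and all indices other than $j_l$, the hypotheses of Lemma 4(b) hold for either $\nu$, by (5.9). By (5.10) and the choice of $n_l$, we have $na_nM_{\rm OPT}<\tau^2/8$. Hence, averaged over the indices, each of
$$P\{M(\hat h)\le a_nM_{\rm OPT}\}\quad\text{and}\quad P\Big\{\int(\tilde m-m)^2d\nu\le a_nM_{\rm OPT}\Big\}$$
is at most $2^{2-l}$ at $n=n_l$. These bounds are summable in $l$. For almost every choice of the indices, both probabilities therefore tend to zero. □
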